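# Smoothness Determines Whether Ties Preclude Gains in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kpotufe, Yuan and Zhao showed that active learners cannot beat passive rates once the margin condition allows ties between Bayes labels. Their marginal is uniform on a support that breaks into more and more pieces as the budget $n$ grows. We ask what ties cost when the marginal is simply uniform on $[0,1]^d$, and answer for every smoothness $\alpha$, margin exponent $\beta$ and number of labels $L\ge3$. If $\alpha\beta\le1$, there is still no gain. If $1/\alpha<\beta\le 1$, ties cost at most logarithmic factors, although they may fill the whole cube. The active minimax rate then jumps from the passive rate $n^{-\alpha(\beta+1)/(2\alpha+d)}$ to $n^{-\alpha(\beta+1)/(2\alpha+d-1)}$, which we show is also the rate without ties. In the remaining case both risks are exponentially small. The reason for the jump is that ties become rigid when $\alpha\beta>1$, so that a learner can certify an exact tie from noisy labels. We also quantify how the gain disappears as the support is fragmented.

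## 1 INTRODUCTION

An active learner saves labels by abandoning regions where further labels are useless. This is easy where one label clearly wins. It seems impossible where several labels tie for best, since noisy data cannot distinguish a zero gap from a small one.

Kpotufe, Yuan and Zhao (2022), henceforth KYZ, made this precise. Suppose the regression function is $\alpha$-Hölder, $\alpha\le1$, and satisfies the margin condition of Audibert and Tsybakov (2007), which allows ties, with exponent $\beta\le d/\alpha$. Then, in the worst case over marginals with a strong density, no active learner beats the passive rate. Yuan et al. (2024) showed that in multi-class problems it suffices that some of the labels tie. Ndjia Njike and Siebert (2023) reached a similar conclusion for cost-sensitive losses.

The lower bound of KYZ hides rare bumps in a tied region. The support consists of about $n^{d/(2\alpha+d)}$ small cubes, and each bump rises in the gaps between them, where the margin condition does not apply. We ask what happens when there are no gaps. For the uniform marginal and $L\ge3$ labels, the minimax rates are as follows, up to logarithmic factors (Theorem 1).

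| Regime | Passive | Active |
|---|---|---|
| $\alpha\beta\le1$ | $n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}$ | $n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}$ |
| $\alpha\beta>1,\ \beta\le1$ | $n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}$ | $n^{-\frac{\alpha(\beta+1)}{2\alpha+d-1}}$ |
| $\alpha\beta>1,\ \beta>1$ | $e^{-\Omega(n)}$ | $e^{-\Omega(n)}$ |

The middle row is our main result. It includes the common case $\beta=1$ with any $\alpha>1$, and it assumes nothing about the mass or shape of the tied region. It rests on two consequences of $\alpha\beta>1$.

- **Ties are rigid.** If a group of labels beats all others throughout a cube, then the group is tied either everywhere or almost nowhere in that cube. No bump can hide inside a tie.
- **Few cells are contested.** In all but $\widetilde O(r^{1-d})$ cells of side $r$, one group of nearly equal labels beats all others. This holds although the margin condition says nothing about two labels wherever a third one dominates them.

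For ties of constant mass, the earlier guarantees we know of reduce to the passive rate. Even without ties, the best published upper bound we know for $\alpha>1$ is $\widetilde O(n^{-\alpha(\beta+1)/(2\alpha+d-\beta)})$, for two labels and a strong density. This rate was conjectured by Minsker (2012). Locatelli et al. (2017) attained it and showed it tight at $\beta=1$. For the uniform marginal and $1/\alpha<\beta<1$, our bound is polynomially smaller, and it allows ties.

The other two rows complete the picture. The first adapts the construction of KYZ. The third extends known facts about two labels (Audibert and Tsybakov, 2007, Proposition 3.4; Rigollet and Zeevi, 2010, Proposition 2.1; Hu et al., 2019).

Our results do not contradict those of KYZ, whose marginal may depend on $n$. We connect the two settings by allowing a support made of $K$ cubes. This adds a term $(K/n)^{(\beta+1)/2}$ (Theorems 2 and 3), which reaches the passive rate exactly at their choice $K\asymp n^{d/(2\alpha+d)}$.

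**Paper Outline.** Section 2 fixes notation. Section 3 states the results and the procedure, and Section 4 gives the analysis. Two standard arguments are left to the appendix.

## 2 PROBLEM SETTING

Let $(X,Y)$ take values in $[0,1]^d\times[L]$, and write $\eta_y(x)=\mathbb P(Y=y\mid X=x)$. Fix $\alpha,\lambda>0$ and put $k=\lceil\alpha\rceil-1$.

**Definition 1.** The function $\eta$ is **$(\lambda,\alpha)$-Hölder** if the partial derivatives of each $\eta_y$ of orders $1,\dots,k$ are bounded by $\lambda$, and each partial derivative $f$ of order $k$ satisfies $|f(x)-f(x')|\le\lambda\|x-x'\|_\infty^{\alpha-k}$ on $[0,1]^d$.

By Taylor's formula, on a cube of side $r$ each $\eta_y$ is then within $d^k\lambda r^\alpha$ of a polynomial of degree at most $k$.

**Definition 2.** For an integer $m\ge1$, let $\rho=1/(2m-1)$, and let $H\subset[0,1]$ be the union of the **blocks** $[2i\rho,(2i+1)\rho]$, $0\le i<m$. With $K=m^d$, let $\mathcal U_K$ be the uniform distribution on $H^d$. A **cell** is one of the $K$ components of $H^d$, or a closed dyadic subcube of one.

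Thus $\mathcal U_1$ is uniform on $[0,1]^d$, and the density of $\mathcal U_K$ on its support lies in $[1,2^d]$. The marginal of KYZ has this form, apart from the relative width of the gaps.

### 2.1 Active Learning

An active learner sequentially queries $n$ points of the support, with repetitions allowed. It receives a fresh label for each and returns a classifier $\hat h_n$. A passive learner receives $n$ i.i.d. pairs instead. With $\Delta_y=\max_{y'}\eta_{y'}-\eta_y$, the **excess risk** of $h$ is $\mathcal E(h)=\mathbb E\,\Delta_{h(X)}(X)$. We write $\mathcal R^{\rm act}_n(\mathcal P)$ and $\mathcal R^{\rm pas}_n(\mathcal P)$ for the minimax expected excess risks over a class $\mathcal P$.

### 2.2 Margin Assumption

Let $B(x)=\{y:\Delta_y(x)=0\}$ be the set of Bayes labels. The next definition is that of KYZ.

**Definition 3.** The **margin** is $\mathcal M(x)=\min_{y\notin B(x)}\Delta_y(x)$, with $\min\emptyset=\infty$. The **sharp margin** $\mathcal M'(x)\le\mathcal M(x)$ is the difference between the two largest entries of $\eta(x)$, so it vanishes at ties. **Tsybakov's margin condition** (TMC) with parameters $\beta,C_\beta>0$ is
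$$P_X(\mathcal M\le\tau)\le C_\beta\tau^\beta\qquad\text{for all }\tau>0 .$$

Let $\mathcal P_K$ be the class of distributions with marginal $\mathcal U_K$, with $(\lambda,\alpha)$-Hölder $\eta$, and satisfying TMC. Let $\mathcal P_K'\subset\mathcal P_K$ be the tie-free subclass in which the same inequality holds for $\mathcal M'$.

Constants $c,C>0$ may depend on $\alpha,\beta,\lambda,C_\beta,d,L$, but not on $n$, $K$ or the confidence level. As in Locatelli et al. (2017), the lower bounds assume that $C_\beta$ is large enough in terms of $\alpha,\beta,\lambda,d$.

## 3 OVERVIEW OF RESULTS

### 3.1 A Threshold for Gains under the Uniform Marginal

**Theorem 1.** *Let $L\ge3$.*

*(a) If $\alpha\beta\le1$, then $\mathcal R_n^{\rm act}(\mathcal P_1)\asymp\mathcal R_n^{\rm pas}(\mathcal P_1)\asymp n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}$.*

*(b) If $\alpha\beta>1$ and $\beta\le1$, then $\mathcal R_n^{\rm pas}(\mathcal P_1)\asymp n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}$, whereas for $n\ge2$,*
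$$c\,n^{-\frac{\alpha(\beta+1)}{2\alpha+d-1}}\le\mathcal R_n^{\rm act}(\mathcal P_1')\le\mathcal R_n^{\rm act}(\mathcal P_1)\le C\Big(\frac{\log^4n}{n}\Big)^{\frac{\alpha(\beta+1)}{2\alpha+d-1}}.$$

*(c) If $\alpha\beta>1$ and $\beta>1$, then $\mathcal R_n^{\rm act}(\mathcal P_1)\le\mathcal R_n^{\rm pas}(\mathcal P_1)\le Le^{-cn}$.*

**Remark 1.** With two labels, rigidity shows that in regime (b) ties have mass $0$ or $1$. With three or more, they can have any mass and need not come from duplicate labels. For instance, labels 1 and 2 can tie for best in one region and differ in another, with the change taking place where label 3 dominates both.

### 3.2 Upper-Bounds

We now assume $\alpha>1$. For $S\subset[L]$, define the **spread** $D_S=\max_{y\in S}\eta_y-\min_{y\in S}\eta_y$. We will repeatedly use that
$$B(x)\subset S\ \text{ and }\ D_S(x)>0\quad\Longrightarrow\quad\mathcal M(x)\le D_S(x).\tag{1}$$

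#### 3.2.1 A Procedure that Certifies Ties

Like the procedures of Locatelli et al. (2017) and KYZ, ours eliminates labels on a tree of cells. Theirs split every cell in which two labels survive, so they refine a tied region down to the finest level. Ours probes the cell at a few random points, and leaves it whole if the surviving labels look tied. The probe trades the number of points against their accuracy, as in Levin's work investment strategy (see Goldreich, 2017).

Let $\Lambda=\log(4Ln/\delta)$, where $\delta\in(0,1)$. To **measure** $x$ at accuracy $\tau$ means to query it $\lceil\Lambda/\tau^2\rceil$ times and record the label frequencies. Let $\Gamma\ge(8d)^k$ be an upper bound on the Lebesgue constant of tensor-product interpolation at the $(k+1)^d$ equispaced nodes of a cube. Put $A=2(\Gamma+1)(1+d^k\lambda)$.

> **Algorithm 1 (one pass at accuracy $\varepsilon$).** Process each component of $H^d$. To *split* a cell means to abandon it and process its $2^d$ children. A cell $Q$ of side $r$ is processed as follows, with $t=A\max(r^\alpha,\varepsilon)$.
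>
> 1. Measure the nodes of $Q$ at accuracy $\varepsilon$, and interpolate to obtain $\hat\eta$ on $Q$.
> 2. If $r^\alpha\le\varepsilon$, set $\mathcal L(x)=\{y:\hat\eta_y(x)\ge\max_{y'}\hat\eta_{y'}(x)-2t\}$ on $Q$, and finish with $Q$.
> 3. Eliminate each $y$ for which some $y'$ has $\hat\eta_{y'}-\hat\eta_y>2t$ throughout $Q$. Let $S$ be the set of remaining labels.
> 4. If $\hat\eta_y-\hat\eta_{y'}>34t$ somewhere on $Q$ for some $y,y'\in S$, split $Q$.
> 5. For $i=0,\dots,\log_2(1/\varepsilon)$, measure $\lceil2\Lambda3^i\rceil$ independent uniform points of $Q$ at accuracy $\tau_i=2^i\varepsilon$. If, at one of them, two labels of $S$ have frequencies more than $2\tau_i$ apart, split $Q$.
> 6. Otherwise *accept* $Q$, and set $\mathcal L(x)=S$ on $Q$.

The learner runs passes with $\varepsilon=1/2,1/4,\dots$ until the budget is spent. It keeps the candidate sets $\mathcal L(x)$ of the last completed pass, or $[L]$ if there is none, and returns $\hat h_n(x)=\min\mathcal L(x)$. It does not use $\beta$ or $C_\beta$.

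#### 3.2.2 Rates

**Theorem 2.** *Let $L\ge2$, $\alpha>1$ and $\alpha\beta>1$. For every $K$ and every distribution in $\mathcal P_K$, with probability at least $1-\delta$, we have $B(x)\subset\mathcal L(x)$ on $H^d$ and*
$$\mathcal E(\hat h_n)\le\int\max_{y\in\mathcal L(x)}\Delta_y(x)\,dP_X(x)\le C\Big(\frac{\Lambda^4}{n}\Big)^{\frac{\alpha(\beta+1)}{2\alpha+d-1}}+C\Big(\frac{K\Lambda^2}{n}\Big)^{\frac{\beta+1}2}.$$

**Remark 2.** The proof needs only $\alpha>1$, $\alpha\beta\ge1$ and $\mathbb E\,\mathcal M(X)^{-1/\alpha}\le C$. So at the threshold $\beta=1/\alpha<1$, strengthening TMC to $P_X(\mathcal M\le\tau)\le C\tau^{\beta}/\log^2(2/\tau)$ for $\tau\le1$ already improves the active rate of Theorem 1(a) by a power of $n$.

**Remark 3.** If only an upper bound on $\alpha$ is known, the aggregation of Locatelli et al. (2017) and KYZ applies. Divide $n$ and $\delta$ equally among the $O(\log n)$ guesses $\alpha_i=1+i/\lceil\log n\rceil$, each run with $d\lambda$ in place of $\lambda$. At each $x$, intersect the candidate sets in order, skipping any that would empty the intersection. Sets with $\alpha_i\le\alpha$ contain $B(x)$, as this inclusion uses only smoothness, so none of them is skipped. For large $n$, the last of them satisfies Theorem 2 with the exponent changed by $O(1/\log n)$. The price is one more factor of $\log n$ in the budget.

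### 3.3 Fragmented Supports

**Theorem 3.** *Let $L\ge3$, $1/\alpha<\beta\le1$ and $K\le n^{d/(2\alpha+d)}$. Then*
$$\mathcal R_n^{\rm pas}(\mathcal P_K')\ge c\,n^{-\frac{\alpha(\beta+1)}{2\alpha+d}},\qquad\mathcal R_n^{\rm act}(\mathcal P_K')\ge c\,n^{-\frac{\alpha(\beta+1)}{2\alpha+d-1}}.$$
*If also $K\ge n^{\beta/(\beta+2)}$, then $\mathcal R_n^{\rm act}(\mathcal P_K)\ge c\,(K/n)^{(\beta+1)/2}$.*

Ignoring logarithms, the second term of Theorem 2 dominates only when $K\ge n^{(d-1)/(2\alpha+d-1)}$. If $\alpha\beta\le d-1$, this implies $K\ge n^{\beta/(\beta+2)}$, so Theorem 2 is tight over the whole range of $K$ in Theorem 3. The full gain then survives up to $n^{(d-1)/(2\alpha+d-1)}$ components, and it vanishes at $n^{d/(2\alpha+d)}$.

## 4 ANALYSIS

Theorem 1 follows from Theorems 2 and 3, Construction A below, and the appendix. For the expectation in part (b), take $\delta=n^{-2}$.

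### 4.1 Proof of the Lower-bounds

#### 4.1.1 Construction of Joint Distributions

Each construction has a base function $\eta^0$ and disjoint sets called *sites*, arranged in $G$ groups of $b$ sites. A site $U$ admits two modifications of $\eta^0$, marked $+$ and $-$, which change nothing outside $U$. They have two properties.

- At every point, the Kullback–Leibler divergence from $\eta^0(x)$ to its modification is at most $\kappa$.
- On a set $V_U\subset U$ of mass at least $v$, label 1 exceeds all others by $\gamma$ under $+$, and label 2 does so under $-$.

The family $\Sigma$ is obtained by modifying exactly one site in each group.

Below, $a>0$ is a small constant that does not depend on $C_\beta$. Nonzero label probabilities are at least $1/6$, and a modification changes two of them by at most $2\varepsilon$. Bounding the divergence by the $\chi^2$-divergence, we may take $\kappa=48\varepsilon^2$.

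Put $\varphi(u)=(1-16\|u\|_2^2)_+^\alpha$, which is $\alpha$-Hölder. A sum of disjointly supported copies of a fixed $\alpha$-Hölder bump, scaled to width $r\le1$ and height $O(ar^\alpha)$, has Hölder constant $O(a)$. This gives the required smoothness in all three cases.

**Construction A (isolated bumps; $K=1$, $\alpha\beta\le1$).** Let $\eta^0=(\frac12,\frac12,0,\dots,0)$, $r=1/\lceil n^{1/(2\alpha+d)}\rceil$ and $\varepsilon=ar^\alpha$. The sites are grid cubes of side $r$, with $G=\lfloor r^{\alpha\beta-d}\rfloor\ge1$ and $b=\lfloor r^{-d}/G\rfloor$. At a site with center $z$, add $\pm\varepsilon\varphi((x-z)/r)$ to $\eta_1$ and subtract it from $\eta_2$. Then $v\asymp r^d$ and $\gamma\asymp\varepsilon$.

The set $\{0<\varphi\le u\}$ has volume $O(u^{1/\alpha})$, and $\mathcal M\ge1/2$ off the bumps. Since $\beta\le1/\alpha$, for $\tau<1/2$ we get
$$P_X(\mathcal M\le\tau)\lesssim r^{\alpha\beta}\min\{1,(\tau/\varepsilon)^{1/\alpha}\}\le a^{-\beta}\tau^\beta .$$
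Hence $\Sigma\subset\mathcal P_1$.

**Construction B (whole components; $n^{\beta/(\beta+2)}\le K\le n^{d/(2\alpha+d)}$).** This is essentially the construction of KYZ. Keep $\eta^0$, and let $\varepsilon=a(K/n)^{1/2}\le a(2\rho)^\alpha$. The sites are open cubes of side $2\rho$ concentric with the components, with $G=\lfloor K(K/n)^{\beta/2}\rfloor\ge1$ and $b=\lfloor K/G\rfloor$. Modify as in A, using a smooth bump that equals $\pm\varepsilon$ on the component.

Then $v=1/K$ and $\gamma=2\varepsilon$. On the support, $\mathcal M=2\varepsilon$ on a set of mass $G/K\le(\varepsilon/a)^\beta$, and $\mathcal M\ge1/2$ elsewhere. Hence $\Sigma\subset\mathcal P_K$.

**Construction C (a thin slab; the setting of Theorem 3).** As in Castro and Nowak (2008) and Locatelli et al. (2017), the hypotheses vary along a hyperplane. Here a third label confines the contest between labels 1 and 2 to a slab of the largest thickness that TMC permits.

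Let $r=\frac14n^{-1/(2\alpha+d-1)}$ for active learners, and $r=\frac14n^{-1/(2\alpha+d)}$ for passive ones. In both cases $2r\le\rho$. Put $\varepsilon=a^2r^\alpha$ and $s=r^{\alpha\beta}\le r$. Writing $x=(x_1,x')$, set
$$\eta_{1}=\tfrac13-a(x_1-s)+g,\qquad\eta_{2}=\tfrac13-a(x_1-s)-g,\qquad\eta_3=\tfrac13+2a(x_1-s),$$
with all other entries zero. The base function has $g\equiv\varepsilon$.

Choose $G\asymp r^{1-d}$ disjoint open cubes of side $r$ in $H^{d-1}$. Their products with $[0,2r)$ are the sites, and $b=1$. The modification $+$ changes nothing. At the cube with center $z$, the modification $-$ sets
$$g(x)=\varepsilon\big[1-2\psi(x_1/r)\,\varphi((x'-z)/r)\big].$$
Here $\psi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes beyond $3/2$. If $d=1$, read $G=1$ and $\varphi\equiv1$. Taking $V_U=\{x_1\le s,\ \varphi\ge3/4\}$ gives $v\asymp sr^{d-1}$ and $\gamma=\varepsilon/2$.

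We now bound the mass of $\{\mathcal M'\le\tau\}$ for $\tau\le1$.

- If the top two labels are 1 and 2, then $x_1\le s$ and $\mathcal M'=2|g|$. Since $\nabla\varphi\ne0$ on $\{1/4\le\varphi\le3/4\}$, these points have mass $\lesssim s\min(1,\tau/\varepsilon)\le a^{-2\beta}\tau^\beta$.
- Otherwise $\mathcal M'=|\eta_3-\eta_y|$ for some $y\in\{1,2\}$. Since $\partial_1(\eta_3-\eta_y)\ge3a-O(a^2r^{\alpha-1})\ge a$, these points have mass $\lesssim\tau/a\le\tau^\beta/a$.

Hence $\Sigma\subset\mathcal P_K'$.

#### 4.1.2 Establishing the Lower-bounds

**Proposition 1.** *If $n\kappa\le Gb/128$, every active learner has $\sup_\Sigma\mathbb E\,\mathcal E(\hat h_n)\ge Gv\gamma/16$. The same holds for passive learners if $n\kappa P_X(U)\le1/32$ for every site $U$.*

*Proof.* Choose a site and a sign in each group, uniformly and independently. Let $\hat\sigma_U=+$ if $\hat h_n=1$ on at least half of $V_U$, and $\hat\sigma_U=-$ otherwise. Each chosen site whose sign is guessed wrongly contributes at least $v\gamma/2$ to the excess risk.

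Fix a group and condition on the choices in the others. Halt the learner, with an arbitrary output, if it is about to exceed $T=4n/G$ queries in this group. Let $P_0$ be the law of the halted run when the group is unmodified, and let $n_U$ count its queries in $U$.

By the chain rule, modifying $U$ gives a law at divergence at most $\kappa\,\mathbb E_0n_U$ from $P_0$. Under $P_0$, a uniform sign is guessed wrongly with probability $1/2$. By the inequalities of Pinsker and Jensen, the halted learner therefore errs in this group with probability at least
$$\frac12-\frac1b\sum_U\sqrt{\kappa\,\mathbb E_0n_U/2}\ \ge\ \frac12-\sqrt{\frac{\kappa T}{2b}}\ \ge\ \frac38 .$$
The original learner exceeds $T$ queries in at most $G/4$ groups. Its expected number of errors is thus at least $G/8$. For a passive learner, omit the halting and use $\mathbb E_0n_U=nP_X(U)$. ∎

For small $a$, each construction meets the relevant hypothesis of Proposition 1. The product $Gv\gamma$ is of order $r^{\alpha(\beta+1)}$ in A and C, and of order $(K/n)^{(\beta+1)/2}$ in B. This proves Theorem 3 and the lower bound in Theorem 1(a).

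### 4.2 Geometry of Ties

We work under the assumptions of Theorem 2. Put $w=\mathcal M^{-1/\alpha}$, with $w=0$ where $\mathcal M=\infty$. TMC gives $P_X(w\ge u)\le C_\beta u^{-\alpha\beta}$. Since $\alpha\beta>1$,
$$\int_{H^d}w(x)\,dx\le\mathbb E\,w(X)\le C.\tag{2}$$

**Proposition 2 (Rigidity).** *If $B(x)\subset S$ throughout a cell $Q$, then either $D_S=0$ everywhere on $Q$, or $D_S>0$ almost everywhere on $Q$.*

**Definition 4.** Let $Q$ be a cell of side $r$, and let $t=Ar^\alpha$. The cell is **simple** if there is a label $y^*$ such that, for each $y$, either $\eta_{y^*}-\eta_y>4t$ throughout $Q$, or $|\eta_{y^*}-\eta_y|\le16t$ throughout $Q$.

**Proposition 3.** *At most $Cr^{1-d}\log(2/r)$ cells of side $r$ are not simple.*

We derive both propositions from statements about lines. The underlying dichotomy is that a smooth function is either small or has few zeros. This is classical, and Yomdin (1984) used it to bound zero sets. The additional difficulty here is that $w$ records only gaps to the top label.

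#### 4.2.1 Supporting Lemmas

Fix an axis-parallel line meeting $H^d$. Identify its part in the unit cube with $[0,1]$, so that its part in the support is $H$. Write $W(I)=\int_{I\cap H}w$, and assume $W([0,1])<\infty$. By (2), this holds for almost every such line.

**Lemma 1.** *Let $g=\eta_y-\eta_{y'}$, and let $I$ be an interval. If $g$ has more than $k$ zeros in $I$, then $|g|\le2\lambda|I|^\alpha$ on $I$. If $g'$ has at least $k$ zeros in $I$, then $\sup_Ig-\inf_Ig\le2\lambda|I|^\alpha$.*

*Proof.* In both cases, Rolle's theorem shows that each of $g',\dots,g^{(k)}$ vanishes somewhere in $I$. Hence $|g^{(k)}|\le2\lambda|I|^{\alpha-k}$ on $I$. Integrate $k$ times. ∎

**Lemma 2.** *If $B\subset S$ on an interval $J\subset H$, then $Z=\{x\in J:D_S(x)=0\}$ is either all of $J$ or countable.*

*Proof.* Suppose $Z$ is uncountable and $x\in J\setminus Z$. Shrink $J$ to a compact interval containing $x$ and infinitely many points of $Z$. Let $z$ be an accumulation point of $Z$ nearest to $x$. Since $Z$ is closed, $z\ne x$.

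The points of $Z$ strictly between $z$ and $x$ are isolated, hence countable. Let $u$ be any other point between them. An interval containing $u$ and a neighborhood of $z$ in $J$ contains infinitely many points of $Z$. So Lemma 1 and (1) give
$$\mathcal M(u)\le D_S(u)\le2\lambda|u-z|^\alpha .$$
Thus $w(u)\ge c/|u-z|$ almost everywhere between $z$ and $x$. This contradicts $W(J)<\infty$. ∎

Call an interval **admissible** if it lies in one block or is the convex hull of several blocks. When $K=1$, every interval is admissible. An admissible $I$ has $|I\cap H|\ge|I|/2$. For any interval $I$, the set $I\cap H$ is covered by at most three admissible subintervals of $I$.

**Lemma 3.** *There are constants $w_0>0$ and $N$ with the following property. If $I$ is admissible and $W(I)\le w_0$, then $I\cap H$ is covered by at most $N$ admissible intervals $I'\subset I$ such that $B$ is constant on each $I'\cap H$.*

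*Proof.* Take $w_0=\frac14(2\lambda L)^{-1/\alpha}$. We prove a bound $N_{|S|}$ under the extra assumption that $B\subset S$ throughout $I$, by induction on $|S|$. The cases $|S|=1$ and $|I|=0$ are trivial. Otherwise, join two labels of $S$ by an edge if their difference has more than $k$ zeros in $I$.

*Suppose the graph is disconnected.* Partition $S$ into nonempty sets $S_1,S_2$ with no edge between them. Then $\max_{S_1}\eta_y=\max_{S_2}\eta_y$ at no more than $kL^2$ points of $I$. On each complementary interval, continuity gives either $B\subset S_1$ throughout or $B\subset S_2$ throughout. By induction, $N_{|S|}=kL^2+3(kL^2+1)N_{|S|-1}$ intervals suffice.

*Suppose the graph is connected.* Lemma 1 gives $D_S\le2\lambda L|I|^\alpha$ on $I$. By Lemma 2, each component of $I\cap H$ is either *tied*, meaning $D_S\equiv0$ on it, or has $D_S>0$ almost everywhere. There are three cases.

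- If no component is tied, then (1) gives $W(I)\ge\frac12(2\lambda L)^{-1/\alpha}>w_0$, which is impossible.
- If some but not all are tied, then a tied block and an untied block are adjacent. Their hull has length $3\rho$. By Lemma 1 and (1), $\mathcal M\le2\lambda(3\rho)^\alpha$ almost everywhere on the untied block. So $W(I)\ge\frac13(2\lambda)^{-1/\alpha}>w_0$, which is again impossible.
- If all are tied, then $B=S$ on $I\cap H$, and one interval suffices.

Taking $S=[L]$ completes the proof. ∎

Define $\theta>0$ by $(1+\theta)^d=1+1/(2\Gamma)$. Call a closed interval $J$ **steady** if $\max_J\Delta_y\le(1+\theta)\min_J\Delta_y$ for every $y$. In particular, $B$ is constant on a steady interval.

**Lemma 4.** *Divide the blocks into closed grid intervals of length $r=2^{-j}\rho$. At most $C(1+W([0,1]))\log(2/r)$ of them are not steady.*

*Proof.* Choose $0<w_1\le\min(w_0,1/2)$ with $2\lambda(2w_1)^\alpha\le\theta/(1+\theta)$. Cut $[0,1]$ into at most $1+W([0,1])/w_1$ intervals with $W\le w_1$, and apply Lemma 3. This covers $H$ by $C(1+W([0,1]))$ admissible intervals $I$, each with $W(I)\le w_1$ and with $B$ constant on $I\cap H$.

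A grid interval lying in no such $I$ contains an endpoint of one. So it suffices to bound by $C\log(2/r)$ the number of grid intervals in a fixed $I$ that violate steadiness for a fixed $y\notin B$. Take $y^*\in B$ and $g=\eta_{y^*}-\eta_y$. On $I\cap H$ we have $g=\Delta_y\ge\mathcal M$.

*Suppose $g'$ has at least $k$ zeros in $I$.* Let $\bar g=\sup_{I\cap H}g$. Then $w_1\ge\frac12|I|\,\bar g^{-1/\alpha}$. By Lemma 1, the oscillation of $g$ on $I$ is at most $2\lambda(2w_1)^\alpha\bar g\le\theta\bar g/(1+\theta)$. So there is no violation.

*Suppose $g'$ has fewer than $k$ zeros in $I$.* Then $I$ consists of at most $k$ stretches on which $g$ is monotone, and at most $2k$ grid intervals meet their junctions. Every grid interval $J\subset I$ has $\max_Jg\ge r^\alpha$, since otherwise $W(J)>1$. Within a stretch, list the violating intervals in the direction of increasing $g$. Their maxima lie in $[r^\alpha,1]$, and each exceeds the previous one by a factor $1+\theta$. So there are at most $C\log(2/r)$ of them. ∎

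#### 4.2.2 From Lines to Cells

Let $X,X'$ be independent uniform points of a cell $Q$. Let $X^i$ take its first $i$ coordinates from $X'$ and the rest from $X$, so that $X^0=X$ and $X^d=X'$. Then $X^{i-1}$ and $X^i$ are independent uniform points of a uniformly chosen chord of $Q$ in direction $i$.

*Proof of Proposition 2.* By Lemma 2, the indicator of $\{D_S=0\}$ almost surely takes the same value at $X^{i-1}$ and $X^i$, for every $i$. It therefore takes the same value at $X$ and $X'$. So $\{D_S=0\}$ has zero or full measure in $Q$. In the latter case it contains $Q$, because it is closed. ∎

We also use the Remez inequality of Brudnyi and Ganzburg (1973). If $p$ is a polynomial of degree at most $k$, and $F$ is a subset of positive measure of a convex body $Q\subset\mathbb R^d$, then
$$\sup_Q|p|\le(4d|Q|/|F|)^k\sup_F|p|.\tag{3}$$

*Proof of Proposition 3.* Suppose that, in each direction, at most a fraction $1/(2d)$ of the chords of $Q$ are not steady. We claim that $Q$ is simple.

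With probability at least $1/2$, all $d$ chords on the path from $X$ to $X'$ are steady. Fix a value $x$ of $X$ for which this holds for all $X'$ in a set $F$ with $|F|\ge|Q|/2$. Pick $y^*\in B(x)$. Then $y^*$ is a Bayes label throughout $F$.

For any $y$, put $g=\eta_{y^*}-\eta_y$ and $u=g(x)\ge0$. Steadiness gives $|g-u|\le u/(2\Gamma)$ on $F$. Moreover, $g-u$ is within $2d^k\lambda r^\alpha$ of a polynomial of degree at most $k$ on $Q$. By (3),
$$\sup_Q|g-u|\le u/2+2(\Gamma+1)d^k\lambda r^\alpha\le u/2+t .$$
If $u>10t$, then $g>4t$ on $Q$. Otherwise $|g|\le16t$ on $Q$. This proves the claim.

Hence, in a cell that is not simple, the unsteady chords in some direction have $(d-1)$-dimensional measure at least $r^{d-1}/(2d)$. Integrate Lemma 4 over all lines in all $d$ directions, and use (2). The total measure of unsteady chords in all cells of side $r$ is at most $C\log(2/r)$, and the bound follows. ∎

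### 4.3 Proof of Theorem 2

**A favorable event.** Let $\xi$ be the event on which both of the following hold.

- Every completed measurement at accuracy $\tau$ is within $\tau$ of $\eta$ in each coordinate.
- In every completed round $i$ of Step 5, some sampled point falls in $\{D_S>4\tau_i\}$ whenever this set fills more than a fraction $3^{-i}/2$ of the cell.

Given the past, a measurement fails with probability at most $2Le^{-2\Lambda}$, by Hoeffding's inequality. A round fails with probability at most $e^{-\Lambda}$. There are at most $n$ of each, so $\mathbb P(\xi)\ge1-\delta$.

We work on $\xi$. In each cell,
$$|\hat\eta_y-\eta_y|\le\Gamma\varepsilon+(\Gamma+1)d^k\lambda r^\alpha\le t .$$
So Steps 2 and 3 never remove a Bayes label, and $B(x)\subset\mathcal L(x)$.

**Accuracy of a completed pass.** Put $e(x)=\max_{y\in\mathcal L(x)}\Delta_y(x)$. In cells finished at Step 2, we have $e\le4A\varepsilon$, and $e>0$ implies $\mathcal M\le4A\varepsilon$. By TMC, these cells together contribute at most $C\varepsilon^{\beta+1}$ to $\int e\,dP_X$.

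In an accepted cell, $e=D_S$. A point with $D_S>4\tau_i$ sampled in round $i$ would have caused a split. So for each $i$, such points fill at most a fraction $3^{-i}/2$ of the cell. The mean of $D_S$ over the cell is therefore at most
$$4\varepsilon+\sum_{i\ge0}8\tau_i\cdot\frac{3^{-i}}2=16\varepsilon .$$

If $D_S\equiv0$, the cell contributes nothing. Otherwise $D_S>0$ almost everywhere on it, by Proposition 2. Then (1) and the case $i=0$ show that $\mathcal M\le4\varepsilon$ on at least half of the cell. Thus *the accepted cells that are not exactly tied have total mass at most $2C_\beta(4\varepsilon)^\beta$.* In particular, acceptance certifies an exact tie in any cell of larger mass. Altogether,
$$\int e\,dP_X\le C\varepsilon^{\beta+1}.\tag{4}$$

**Cost of a pass.** Only cells with $r^\alpha>\varepsilon$ are split, and for these $t=Ar^\alpha$.

In a simple cell, Step 3 eliminates every label with $\eta_{y^*}-\eta_y>4t$ throughout the cell. The remaining labels are within $32t$ of one another, so their estimates are within $34t$. Step 4 therefore splits only cells that are not simple. By Proposition 3, at most $Cr^{1-d}\log(2/r)$ of these have side $r$.

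A cell split at Step 5 has $D_S>0$ somewhere, hence almost everywhere by Proposition 2. It passed Step 4, so $D_S\le36t$ on it. By (1), $\mathcal M\le36Ar^\alpha$ almost everywhere on the cell. By TMC, at most $Cr^{\alpha\beta-d}\le Cr^{1-d}$ such cells have side $r$.

Summing over $r$, a pass processes at most $K+C\varepsilon^{-(d-1)/\alpha}\log^2(2/\varepsilon)$ cells. Each takes at most $C\Lambda^2\varepsilon^{-2}$ queries, since $\sum_i(3/4)^i<\infty$.

**Choice of accuracy.** Let
$$\varepsilon_*=C'\max\Big\{(\Lambda^4/n)^{\frac{\alpha}{2\alpha+d-1}},\ (K\Lambda^2/n)^{1/2}\Big\}$$
with $C'\ge1$. If $\varepsilon_*>1/2$, the risk bound is trivial. Otherwise, note that $\log(2/\varepsilon_*)\le\Lambda$. All passes with $\varepsilon\ge\varepsilon_*$ together take at most
$$C\Lambda^2\varepsilon_*^{-2}\big(K+\Lambda^2\varepsilon_*^{-(d-1)/\alpha}\big)$$
queries, which is at most $n$ for $C'$ large enough. So the last completed pass has $\varepsilon<2\varepsilon_*$, and (4) gives the theorem. ∎

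## 5 CONCLUSION

Under the uniform marginal, ties preclude gains in active learning when $\alpha\beta\le1$, and they cost at most logarithmic factors when $1/\alpha<\beta\le1$. In the second regime, a smooth function cannot leave a tie quickly enough to satisfy the margin condition. A departure from a tie must then be hidden, either behind another label or in a gap of the support. The first kind of hiding does not change the exponent of the rate. The second does, but only when there are polynomially many gaps.

We have not optimized the logarithmic factors or the dependence on $L$, which grows quickly through Lemma 3. Construction C needs a third label, so we do not claim that Theorem 2 is tight for $L=2$. Finally, our bounds leave a gap for some intermediate values of $K$ when $\alpha\beta>d-1$.

## APPENDIX: REMAINING PARTS OF THEOREM 1

An active learner can simulate a passive one, so both bounds below hold for either kind.

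**The passive upper bound in (a) and (b).** Let $a_n=n^{2\alpha/(2\alpha+d)}$. For a Hölder regression function and a strong density, Theorem 3.2 of Audibert and Tsybakov (2007) provides a local polynomial estimator with
$$\mathbb P(|\hat\eta_y(x)-\eta_y(x)|\ge u)\le Ce^{-ca_nu^2}$$
for all $u>0$ and almost all $x$. Apply it to each response $\mathbb 1\{Y=y\}$, and predict a label with the largest estimate.

Predicting $y$ at $x$ requires some estimate to be off by at least $\Delta_y(x)/2$. The expected excess risk is thus at most $C\sum_y\mathbb E[\Delta_ye^{-ca_n\Delta_y^2}]$. TMC gives $P_X(0<\Delta_y\le\tau)\le C_\beta\tau^\beta$. Summing over dyadic ranges of $\Delta_y$ bounds the risk by $Ca_n^{-(\beta+1)/2}$.

**Part (c).** Let $\alpha'=\min(\alpha,1)$. Since $\alpha'\beta>1$, the function $\mathcal M^{-1/\alpha'}$ is integrable on almost every axis-parallel line.

On such a line, each $\Delta_y$ vanishes everywhere or nowhere. Otherwise $\Delta_y$ would be positive on an interval ending at a zero $z$. On that interval $\mathcal M(u)\le\Delta_y(u)\le C|u-z|^{\alpha'}$, contradicting integrability. The path argument of Section 4.2.2 now shows that $B$ equals a fixed set $S$ almost everywhere.

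Let $\tau_0=(2C_\beta)^{-1/\beta}$, so that $P_X(\mathcal M>\tau_0)\ge1/2$. For $y^*\in S$ and $y\notin S$, we get $\mathbb P(Y=y^*)-\mathbb P(Y=y)\ge\tau_0/2$. By Hoeffding's inequality, the most frequent label in the sample lies outside $S$ with probability at most $Le^{-n\tau_0^2/8}$. Predicting that label everywhere proves the claim. ∎
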